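# Finite Lexicons, Logical Equivalence, and Textual Entailment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which assignments of formulas to the derivations of a type-logical grammar can be computed, up to classical logical equivalence, by a finite lexicon of simply typed λ-terms. The logical vocabulary is finite and given in advance, and the semantic types of the atomic categories may be chosen freely. An assignment has a lexicon if and only if it is computable in elementary time up to equivalence and, for each finite model, the true derivations are recognised by a finite automaton constructible in elementary time. We deduce a Myhill–Nerode theorem for Montague semantics and characterise the sets of propositions expressible by Lambek grammars. In particular, four words and a full stop can express every first-order sentence over a given finite vocabulary. When auxiliary arithmetical symbols are allowed, the entailment relations that Lambek grammars induce on non-empty texts are exactly the recursively enumerable consequence relations.

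## 1 Introduction

Catta, Moot and Retoré [2] treat textual entailment in three stages. A type-logical grammar produces a derivation, a lexicon turns the derivation into a formula, and an argumentative dialogue establishes that one formula follows from others. Their motivation is inferentialist: what a speaker knows about meaning must be finitely presented and must show in the speaker's inferences.

We ask which semantics this architecture can implement. The outcome of the last stage is the same for logically equivalent formulas, so the question has to be asked up to logical equivalence. Suppose that we have settled on a syntax and on the truth conditions of every analysed sentence. When does a finite lexicon deliver them?

There are two obstacles. A lexicon computes formulas in elementary time, that is, within a tower of exponentials of fixed height. And in a finite model, the phrases of a given category have only finitely many possible denotations. Our main theorem says that, once the second obstacle is made quantitative, there are no others. It concerns equivalence in all models, finite or infinite, and adds no symbol to the vocabulary. It covers first-order logic with or without equality, arbitrary meaning postulates and, in the presence of equality, higher-order constants such as *most*.

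Section 2 discusses compositionality and Section 3 gives the definitions. Section 4 proves the characterisation. Section 5 applies it to Lambek grammars, and Section 6 to entailment and to three examples.

The closest earlier results are the following.

- Kanazawa and Salvati [12], building on Pentus [16], show that Lambek grammars and context-free grammars with λ-terms define the same string–meaning relations. Their theorem compares two formalisms up to βη-conversion. We say which meanings these formalisms define up to logical equivalence, by conditions that do not mention lexicons.
- Hillebrand and Kanellakis [5] show that simply typed terms decide exactly the regular languages, and Moreau and Nguyễn [15] extend this to languages of λ-terms. These results correspond to truth in one fixed finite model. We need a single lexicon for all models.
- Simply typed terms express the elementary queries on finite databases supplied as lists [4, 6]. A lexicon is given no list. It reaches its model, which is unordered and possibly infinite, only through quantifiers.
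- Jin and Mathur [9] generate first-order theories by higher-order recursion schemes, and capture the exponential time classes on ordered finite models. Their schemes use finitely many variable names and cannot define even cardinality without an order. We show that λ-bound variables remove this limitation, and we characterise the resulting theories over all models.

## 2 Compositionality

The principle of compositionality is often suspected of being empty. Janssen [8] and Zadrozny [22] showed that it excludes essentially nothing when one may redesign the syntax or enrich the meanings at will. The version used in type-logical semantics is stricter. The syntax is given, denotations belong to the type hierarchy over the model, and the meaning of each word is a term of the logical language.

Our theorem measures the content of this version. If the meaning postulates exclude finite models, it amounts to elementary computability. Otherwise it also limits how many phrases can be distinguished by substitution *salva veritate* in small models. Synonymy defined by substitution is central to Hodges' account of compositionality [7]. Here it is the *number* of synonymy classes that matters.

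The proof exploits the freedom left by logical equivalence. A lexicon can introduce one new individual for each symbol of the derivation. If the model has enough individuals, they serve as memory in which to compute the intended formula, which is then evaluated. If the individuals run out, the whole model has been enumerated. It then serves as memory in which to compute its own automaton, which is run on the derivation.

## 3 Grammars, Lexicons and Automata

### 3.1 Language and Models

Semantic types are the simple types over $e$ and $t$. A type is **relational** if it has the form $\tau_1\to\dots\to\tau_k\to t$ with $k\ge0$. The **plain** types are $e$ and the relational types whose arguments are all plain.

A **vocabulary** is a finite set of typed constants containing $\bot,\Rightarrow,\wedge,\vee$ and $\forall,\exists:(e\to t)\to t$. We allow two kinds.

1. In a *first-order* vocabulary the other constants are predicate and function symbols. Equality is optional.
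2. A *higher-order* vocabulary contains equality on $e$, and all argument types of its constants are plain. Generalised quantifiers, predicate modifiers and choice operators are of this kind.

A **model** interprets the constants in the full type hierarchy over a non-empty domain, with $t=\{0,1\}$ and with the usual logical constants and equality. A finite model is presented by its tables on a domain $\{0,\dots,n-1\}$. A **sentence** is a closed term of type $t$ in long normal form. Over a first-order vocabulary these are the usual first-order sentences.

We fix a class $\mathcal K$ of admissible models, closed under isomorphism. If equality is absent, we also require closure under quotients by congruences, that is, by equivalence relations compatible with all functions and predicates. Such quotients preserve the truth of sentences, so the models of any set of meaning postulates form a suitable class. Two sentences are **equivalent** if they agree in every model in $\mathcal K$.

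### 3.2 Derivations and Lexicons

A **grammar** consists of:

- finitely many atomic categories, including $s$;
- lexical items $w_1,\dots,w_m$, with simple types $\sigma_1,\dots,\sigma_m$ over these atoms;
- a set $\mathcal D$ of **derivations**, which are closed long normal terms of type $s$ over the constants $w_i$.

A word with several entries counts as several items. We assume nothing about $\mathcal D$. The definition therefore covers the product-free Lambek calculus and every extension whose proofs are mapped to such terms.

**Definition 1.** A **lexicon** gives a semantic type $a^*$ for each atom $a$, a closed term $w_i^*:\sigma_i^*$ for each item, and a closed term $\mathsf{stop}:s^*\to t$. The **meaning** of $D$ is the normal form of $\mathsf{stop}\,D^*$, where $D^*$ results from substituting these types and terms in $D$.

A map $\mu$ from $\mathcal D$ to sentences is **lexical** if some lexicon gives every $D$ a meaning equivalent to $\mu(D)$.

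One may think of $\mathsf{stop}$ as the entry of the final full stop. Freedom in choosing $a^*$ is customary: in [2], for instance, noun phrases receive the type $(e\to t)\to t$.

### 3.3 Automata

We use Salvati's notion of recognisability [17].

**Definition 2.** An **automaton** gives a finite non-empty set $Q_a$ for each atom, an element of $Q_{\sigma_i}$ for each item, and a set of accepting states in $Q_s$. Here $Q_{\sigma\to\tau}$ is the set of all functions from $Q_\sigma$ to $Q_\tau$. The automaton **accepts** $D$ if the value of $D$ is an accepting state.

When all items take atomic arguments, this is a deterministic bottom-up tree automaton.

## 4 Lexical Means Elementary and Finite-State

**Theorem 1.** *For every vocabulary, class $\mathcal K$ and grammar as in Section 3, a map $\mu$ is lexical if and only if both of the following hold.*

**(C)** *An elementary-time algorithm maps each $D\in\mathcal D$ to a sentence equivalent to $\mu(D)$.*

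**(F)** *An elementary-time algorithm maps each finite $M\in\mathcal K$ to an automaton which, for all $D\in\mathcal D$, accepts $D$ exactly when $M\models\mu(D)$.*

On other inputs the algorithms may return anything. By adding a clock, we assume that they always run in elementary time.

### 4.1 From Lexicons to Automata

Fix a lexicon. Since $D$ is long normal, the type of each of its subterms is a subexpression of some $\sigma_i$. The types occurring in $\mathsf{stop}\,D^*$ therefore belong to a finite set independent of $D$. Terms with redexes of bounded degree can be normalised in elementary time, by eliminating redexes one degree at a time (see [19]). This gives (C).

Given a finite $M$, let $Q_a$ be its domain of type $a^*$, interpret $w_i$ by the denotation of $w_i^*$, and accept the states on which $\mathsf{stop}$ is true. This requires evaluating finitely many fixed terms in $M$, which takes elementary time. This gives (F).

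The rest of the section proves the converse.

### 4.2 Reading the Derivation

From now on, equations are between denotations in a model. At a relational type we have a default value $\mathbf 0=\lambda\vec z.\bot$ and a conditional

$$\text{if }b\text{ then }x\text{ else }y\;=\;\lambda\vec z.\,(b\wedge x\vec z)\vee(\neg b\wedge y\vec z).$$

Values of relational types can also be gathered in a tuple, again of relational type:

$$\langle x_1,\dots,x_r\rangle=\lambda b_1\dots b_r\,\vec y_1\dots\vec y_r.\ \bigvee_j(b_j\wedge x_j\vec y_j).$$

The projection $\pi_j$ supplies $\top$ for $b_j$, $\bot$ for the other Booleans, and dummies for the unused arguments. The dummies are $\mathbf 0$ or $\lambda\vec z.u$, where $u:e$ is existentially quantified.

Let $\hat D=\lambda w_1\dots w_m.D$, of type $W=\sigma_1\to\dots\to\sigma_m\to s$. Write $X[A]$ for the result of replacing every atom by $A$ in a type or term $X$. A **program** is a term, independent of $D$ and of the model, which may use $\hat D[A]$ as a parameter for finitely many relational types $A$.

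**Lemma 1.** *For every closed program of type $t$, there is a lexicon such that $\mathsf{stop}\,D^*$ has the value of the program, for all derivations and models.*

*Proof.* Write the program as $K\,\hat D[A_1]\cdots\hat D[A_r]$. Let $B$ be the type of tuples with components of types $W[A_1],\dots,W[A_r]$. Abbreviate $\sigma_1[A_j]\to\dots\to\sigma_m[A_j]\to\tau[A_j]$ by $P_j\tau$. We define

$$\mathsf{up}_\tau:P_1\tau\to\dots\to P_r\tau\to\tau[B],\qquad \mathsf{down}^j_\tau:\tau[B]\to P_j\tau.$$

At atoms these are tupling and $\pi_j$. At function types,

$$\begin{aligned}
\mathsf{up}_{\sigma\to\tau}\vec F&=\lambda z.\,\mathsf{up}_\tau\vec G,\quad\text{where }G_j=\lambda\vec p.\,F_j\,\vec p\,(\mathsf{down}^j_\sigma\,z\,\vec p),\\
\mathsf{down}^j_{\sigma\to\tau}\,g&=\lambda\vec p\,x.\ \mathsf{down}^j_\tau\big(g\,(\mathsf{up}_\sigma\,\mathbf 0\cdots(\lambda\vec q.x)\cdots\mathbf 0)\big)\,\vec p,
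\end{aligned}$$

with $\lambda\vec q.x$ in position $j$.

Fix a model, an index $j$ and values $\vec p$. At atoms put $z\sim x$ when $\pi_j z\,\vec p=x$. Extend $\sim$ to a logical relation: two functions are related when they send related arguments to related results. A simultaneous induction on $\tau$ gives

$$\mathsf{up}_\tau\vec F\sim F_j\vec p,\qquad z\sim x\ \text{ implies }\ \mathsf{down}^j_\tau\,z\,\vec p=x.$$

Indeed, each claim at $\sigma\to\tau$ follows from the other claim at $\sigma$ and the same claim at $\tau$.

Take $a^*=B$ and $w_i^*=\mathsf{up}_{\sigma_i}(\lambda\vec p.p_i)\cdots(\lambda\vec p.p_i)$. Then $w_i^*\sim p_i$, and the fundamental lemma of logical relations gives $D^*\sim\hat D[A_j]\,\vec p$. As $\vec p$ was arbitrary, $\pi_jD^*=\hat D[A_j]$. Take $\mathsf{stop}=\lambda z.K(\pi_1z)\cdots(\pi_rz)$. ∎

We next let programs read the text of $D$. Give the name $x_k$ to a variable whose binder lies below $k$ other binders. Let $\mathrm{code}(D)$ list the head symbols of $D$ from left to right, spelling $x_k$ as $\mathtt v\mathtt i^k$. This is a non-empty word over $\Sigma=\{\mathtt v,\mathtt i,w_1,\dots,w_m\}$. In a long normal term the types dictate all abstractions and arities, so $D$ can be recovered from its code in polynomial time. Put $N=|\mathrm{code}(D)|$.

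Given functions $g_\gamma:A\to A$ for $\gamma\in\Sigma$, write $g_{\gamma_1\dots\gamma_l}=g_{\gamma_1}\circ\dots\circ g_{\gamma_l}$.

**Lemma 2.** *For every relational $A$, a program computes $g_{\mathrm{code}(D)}$ from the $g_\gamma$. In particular, a program computes $F^N$ from $F:A\to A$.*

*Proof.* We use normalisation by evaluation [1]. Put $C=(A\to A)\to A\to A$. Define $\uparrow_\tau:C\to\tau[C]$ and $\downarrow_\tau:\tau[C]\to C$ as the identity at atoms, and

$$\begin{aligned}
\uparrow_{\sigma\to\tau}x&=\lambda y.\uparrow_\tau\big(\lambda\ell.\,(x\,\ell)\circ(\downarrow_\sigma y\ \ell)\big),\\
\downarrow_{\sigma\to\tau}f&=\lambda\ell.\downarrow_\tau\big(f(\uparrow_\sigma(\lambda\ell'.\,g_{\mathtt v}\circ\ell))\big)\,(g_{\mathtt i}\circ\ell).
\end{aligned}$$

Let $\theta$ replace each item or free variable, spelt $u$, by $\uparrow(\lambda\ell.g_u)$. Consider a long normal subterm $X$ lying below $k$ binders, and let $v$ be its part of the code. We claim that $\downarrow(X\theta)\,g_{\mathtt i}^k=g_v$, by induction on $X$.

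If $X$ is an abstraction, the second equation supplies the value that $\theta$ gives to $x_k$ and increases $k$. If $X$ is a head applied to arguments, the first equation concatenates the spelling of the head and the codes of the arguments. Finally take $X=D$, and observe that $D\theta$ is $\hat D[C]$ applied to fixed terms in the $g_\gamma$. ∎

### 4.3 Counting with Individuals

If the vocabulary has equality, let $E$ be equality. Otherwise, let $E_0xy$ say that $x$ and $y$ are interchangeable in each argument place of each predicate, for all values of the other arguments. Define

$$E_{k+1}xy=E_kxy\wedge\bigwedge_{f,i}\forall\vec z.\ E_k\big(f(\dots x\dots)\big)\big(f(\dots y\dots)\big),$$

where $x$ and $y$ occupy place $i$ of the function symbol $f$, and $\vec z$ fills its other places. Let $E=E_N$, which is a program by Lemma 2.

The $E_k$ form a decreasing sequence of equivalence relations. If $E$ has at most $N$ classes, then $E_k=E_{k+1}$ for some $k<N$. In that case the sequence is constant from $k$ onwards, and **$E$ is a congruence**.

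Let $n$ be the minimum of $N$ and the number of $E$-classes. A **scale** is a relation $R=\bigcup_{i\le j<n}C_i\times C_j$, where $C_0,\dots,C_{n-1}$ are distinct $E$-classes.

**Lemma 3.** *For every program $K:(e\to e\to t)\to t$, there is a program which is true exactly when $KR$ holds for some scale $R$.*

*Proof.* Put $R+x=\lambda yz.\,Ryz\vee(Ezx\wedge(Ryy\vee Eyx))$, which appends the class of $x$ to $R$. Put

$$G=\lambda K R.\ \text{if }\forall x\,Rxx\text{ then }KR\text{ else }\exists x\,(\neg Rxx\wedge K(R+x)).$$

The program $G^NK\,\mathbf 0$ chooses new classes until it has $N$ of them or none is left, and then applies $K$. ∎

Programs may now use a scale $R$ as a parameter. We build higher-order counters over it, in the manner of [11, 13]. Put

$$T_0=n,\quad T_{h+1}=2^{T_h},\qquad U_0=e\to t,\quad U_{h+1}=U_h\to t.$$

A value of type $U_0$ **represents** $i<n$ if it is $C_i$. A value $X$ of type $U_{h+1}$ represents $a<T_{h+1}$ if $Xu$ is the $i$-th binary digit of $a$ whenever $u$ represents $i$.

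**Lemma 4.** *For each $h$, there are programs $\mathsf{zero}$, $\mathsf{succ}$ and $\mathsf{eq}$ computing zero, successor modulo $T_h$ and equality on representatives of type $U_h$. For accumulators $a$ of any relational type, there is a program with*

$$\mathsf{fold}_h\,F\,a=F\,u_0\,(F\,u_1\cdots(F\,u_{T_h-1}\,a)),\qquad u_i=\mathsf{succ}^i\,\mathsf{zero}.$$

*Proof.* Given the first three operations, put

$$H=\lambda g\,u.\ F\,u\,\big(\text{if }\mathsf{eq}(\mathsf{succ}\,u)\,\mathsf{zero}\text{ then }a\text{ else }g(\mathsf{succ}\,u)\big).$$

Then $H^L\,\mathbf 0\ \mathsf{zero}$ is the required fold for every $L\ge T_h$. At level $0$ the three operations are first-order definable from $R$, and we take $L=N$.

Suppose that level $h$ is constructed. Folding a conjunction gives a universal quantifier $\forall_h$ over the numbers below $T_h$. Folding $\lambda u\,b.\,\text{if }Pu\text{ then }u\text{ else }b$ finds the least number satisfying $P$, if there is one. This also defines the order: $u<v$ when the two numbers differ and the least number equal to either is $u$. At level $h+1$ take

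$$\begin{aligned}
\mathsf{zero}&=\mathbf 0,\\
\mathsf{succ}\,X&=\lambda u.\ \neg\big(Xu\Leftrightarrow\forall_h v\,(v<u\Rightarrow Xv)\big),\\
\mathsf{eq}\,X\,Y&=\forall_h u\,(Xu\Leftrightarrow Yu).
\end{aligned}$$

Finally, $\mathsf{fold}_h\,(\lambda u\,J.\,J\circ J)\,H=H^{T_{h+1}}$ supplies the iteration needed for $\mathsf{fold}_{h+1}$. ∎

**Lemma 5.** *Fix an elementary function $f$ and a number $c$. For all sufficiently large $h$, a program computes $f$ on representatives of type $U_h$, correctly for all arguments below $T_c$. The threshold for $h$ depends only on $f$ and $c$.*

*Proof.* Take a register machine computing $f$ in elementary time, with instructions for resetting, incrementing, copying and jumping on equality. For large $h$, for all $n\ge1$ and all inputs below $T_c$, its running time, register contents and instruction numbers stay below $T_h$. Represent a configuration by a tuple of representatives. One step is definable by conditionals and Lemma 4, with halting configurations left unchanged. Iterate this step $T_h$ times using $\mathsf{fold}_h$. ∎

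### 4.4 From Automata to Lexicons

Assume (C) and (F). By Lemmas 1 and 3, it suffices to write a program $K$ such that $KR$ is the truth value of $\mu(D)$, for every $D\in\mathcal D$, every $M\in\mathcal K$ and every scale $R$. The program first tests $\forall x\,Rxx$ and then follows one of the two cases below.

Each case uses finitely many elementary functions, on numbers bounded by an elementary function of $n$. We first choose $c$ so that these numbers are below $T_c$. We then choose $h\ge c$ by Lemma 5, and write $U=U_h$.

**First case: the scale does not exhaust the model.** Then $n=N$. Regard the letters of $\Sigma$ as non-zero digits, and apply Lemma 2 to $g_\gamma(x)=(|\Sigma|+1)x+\gamma$. We obtain a representative of the number $d=g_{\mathrm{code}(D)}(0)$, which determines $D$. Let $\varphi$ be the sentence that (C) computes from $D$. We evaluate $\varphi$ in $M$.

The *nodes* of $\varphi$ are $\varphi$ itself and, recursively, the arguments $X_1,\dots,X_r$ of any node

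$$\lambda x_1\dots x_k.\ f\,X_1\cdots X_r.$$

Let $\mathcal T$ be the least set containing $t$, the argument types of the constants, and the argument types of its own members. It is a finite set of plain types, and contains the type of every node and bound variable. A node thus has relational type, or has type $e$ and $k=0$.

The *shape* of a node consists of its type together with its head, if this is a constant, or the type of its head otherwise. There are finitely many shapes. Number the nodes and the bound variables. The shape of node $i$ and the numbers of its arguments, binders and head variable are elementary functions of $d$ and $i$, so programs can compute them.

For $x:\tau$ put $x^\dagger=\lambda P.Px$, of relational type $\tau^\dagger=(\tau\to t)\to t$. An *environment* is a tuple $\rho$ of maps $\rho_\tau:U\to\tau^\dagger$, for $\tau\in\mathcal T$. It *stores* the value $x$ for a variable if it sends every representative of that variable's number to $x^\dagger$. Environments are updated using $\mathsf{eq}$ and a conditional. An *evaluator* is a tuple $S$ of maps $S_\tau$, each taking a number and an environment to a value of type $\tau^\dagger$.

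We define a transformation $S\mapsto S'$ of evaluators, by cases on the shape of node $i$. Let its arguments have numbers $i_1,\dots,i_r$ and types $\alpha_1,\dots,\alpha_r$. Let $\rho'$ be $\rho$ updated to store $x_1,\dots,x_k$ for its binders. Let $\mathsf{hd}$ be $f^\dagger$ if the head is a constant $f$, and otherwise the entry of $\rho'$ for the head variable. Put

$$\mathsf{body}(Z)=\mathsf{hd}\Big(\lambda g.\ S_{\alpha_1}i_1\rho'\big(\lambda y_1.\cdots S_{\alpha_r}i_r\rho'(\lambda y_r.\,Z(g\,y_1\cdots y_r))\big)\Big),$$

$$S'_\tau\,i\,\rho=\begin{cases}\lambda P.\ \mathsf{body}(P)&\text{if }\tau=e,\\ \lambda P.\ P\big(\lambda x_1\dots x_k.\,\mathsf{body}(\lambda b.b)\big)&\text{otherwise.}\end{cases}$$

If node $i$ does not have type $\tau$, the value is $\mathbf 0$.

When $\mathsf{hd}=g^\dagger$ and $S_{\alpha_j}i_j\rho'=y_j^\dagger$ for all $j$, we have $\mathsf{body}(Z)=Z(g\,\vec y)$. Start from the evaluator $\mathbf 0$. By induction on $l$, after $l$ transformations the evaluator returns $v^\dagger$ on each node of height at most $l$, where $v$ is the denotation of the node under the values stored for its free variables. Leaves have height one here.

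The height of $\varphi$ is below $T_h$. We iterate $T_h$ times and apply the component at $t$ to the root, the environment $\mathbf 0$ and $\lambda b.b$. The result is the truth value of $\varphi$, and hence of $\mu(D)$.

**Second case: the scale exhausts the model.** Then $E$ has $n\le N$ classes and is a congruence. Let $M'$ be the copy of $M/E$ in which $C_i$ becomes $i$. It belongs to $\mathcal K$ and satisfies the same sentences as $M$.

We first compute a description of $M'$. If $Fx$ depends only on the class of $x$, we can fold $F$ over the individuals of $M'$ by

$$\mathsf{fold}_0\big(\lambda X\,b\,\vec y.\ \exists x\,(Xx\wedge F\,x\,b\,\vec y)\big).$$

For a higher-order vocabulary, where $E$ is equality, we also need folds and equality tests at all plain types. We obtain them by induction, using the powerset construction of [13]. Let $\tau=\tau_1\to\dots\to\tau_k\to t$. Nested folds run through all argument tuples $\vec x$, and so define extensional equality at $\tau$. To fold $F$ over $\tau$, start from $J=F$, and for each tuple $\vec x$ replace $J$ by

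$$\lambda P\,b.\ J\,P\,\big(J\,(P\cup\{\vec x\})\,b\big).$$

The union is defined from the equality tests at the $\tau_i$. Applied to the empty relation, the final $J$ visits each relation once, in an order computable from $n$ in elementary time.

Now, starting from $1$, fold the operation $z\mapsto2z+\text{bit}$ over the table of each non-logical constant. For a constant $f$ with values in $e$, use the table of $E(f\vec x)\,y$. This gives a representative of a number $z$. We get one for $n$ by folding $\mathsf{succ}$ over the scale. The number $z$ is elementarily bounded in $n$, and $M'$ can be recovered from $(n,z)$ in elementary time.

Consider the automaton that (F) computes from $M'$. For each subexpression $\tau$ of the $\sigma_i$, identify $Q_\tau$ with $\{0,\dots,q_\tau-1\}$, listing function tables lexicographically. The sizes $q_\tau$, the interpretations $p_i$ of the items, the application maps $\mathsf{app}:Q_{\sigma\to\tau}\times Q_\sigma\to Q_\tau$ and the acceptance test are elementary in $(n,z)$ and their arguments. Programs can therefore compute them.

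It remains to run the automaton. We use a uniform version of the argument of [15]. Define $\mathsf{dec}_\tau:U\to\tau[U]$ and $\mathsf{enc}_\tau:\tau[U]\to U$ as the identity at atoms, and

$$\begin{aligned}
\mathsf{dec}_{\sigma\to\tau}\,u&=\lambda x.\ \mathsf{dec}_\tau\big(\mathsf{app}(u,\mathsf{enc}_\sigma x)\big),\\
\mathsf{enc}_{\sigma\to\tau}\,f&=\text{the least }u\text{ such that, for all }v<q_\sigma,\ \ \mathsf{eq}\,\big(\mathsf{app}(u,v)\big)\,\big(\mathsf{enc}_\tau(f(\mathsf{dec}_\sigma v))\big).
\end{aligned}$$

Let $\sim$ be the logical relation between $\tau[U]$ and $Q_\tau$ which is representation at atoms. We prove two claims by simultaneous induction on $\tau$:

1. if $u$ represents $q\in Q_\tau$, then $\mathsf{dec}_\tau u\sim q$;
2. if $x\sim q$, then $\mathsf{enc}_\tau x$ represents $q$.

For the first claim at $\sigma\to\tau$, let $x\sim p$. Then $\mathsf{app}(u,\mathsf{enc}_\sigma x)$ represents $q(p)$, so its decoding is related to $q(p)$.

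For the second, let $f\sim q$. If $v$ represents $p\in Q_\sigma$, then $\mathsf{enc}_\tau(f(\mathsf{dec}_\sigma v))$ represents $q(p)$. The search therefore fails below $q$ and succeeds at $q$. Only arguments below $T_c$ affect this outcome, so Lemma 5 applies.

By the fundamental lemma, $\hat D[U]\,(\mathsf{dec}\,p_1)\cdots(\mathsf{dec}\,p_m)$ represents the state reached on $D$. The acceptance test gives the truth value of $\mu(D)$ in $M'$, and hence in $M$.

This completes the proof of Theorem 1. ∎

**Corollary 1.** *If $\mathcal K$ has no finite model, then $\mu$ is lexical if and only if it satisfies* (C).

## 5 Categorial Grammars and Their Expressive Power

### 5.1 Synonymy

For tree-shaped derivations, (F) can be replaced by a counting condition. Call a grammar **context-free** if all items take atomic arguments and $\mathcal D$ contains all closed normal terms of type $s$. The derivation trees of an ordinary context-free grammar have this form, with rules as items.

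A **phrase** is a closed normal term of atomic type. Two phrases $X,Y$ of the same type are **$n$-synonymous** if, for every one-hole context $C$ of type $s$, the sentences $\mu(C[X])$ and $\mu(C[Y])$ agree in all models in $\mathcal K$ with at most $n$ elements.

**Theorem 2.** *On a context-free grammar, $\mu$ is lexical if and only if it satisfies* (C) *and the number of $n$-synonymy classes is bounded by an elementary function of $n$.*

*Proof.* Assume (F). There are elementarily many presented models of size at most $n$, so the product of their automata has elementarily many states. Phrases reaching the same state are $n$-synonymous.

Conversely, assume (C), and let $b=b(n)$ be the bound. Let $M\in\mathcal K$ have size $n$. The syntactic congruence of the tree language $L=\{D:M\models\mu(D)\}$ has at most $b$ classes. By (C), membership in $L$ can be tested in time elementary in $n$ and the size of $D$.

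Every class contains a phrase of height at most $b$, since a repetition of a class along a branch can be cut out. Distinct classes of the same type are separated by a context whose hole has depth at most $b$, since refining the partition by increasing depth stabilises within $b$ rounds. The side phrases of that context can be taken of height at most $b$. Thus elementarily many tests, on trees of elementary size, determine the minimal automaton of $L$. Atoms with no phrase receive a dummy state. This proves (F). ∎

Kanazawa and Salvati [12] prove that Lambek grammars with typed λ-terms define the same string–meaning relations as cycle-free context-free grammars which do not generate the empty string and have typed λ-terms attached to their rules. Hence, up to equivalence, the string–meaning relations of Lambek grammars are exactly the relations $\{(\mathrm{yield}(D),\mu(D))\}$, where $D$ ranges over the derivations of such a context-free grammar and $\mu$ satisfies the conditions of Theorem 2.

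### 5.2 Expressible Propositions

For the rest of the paper, $\mathcal K$ is the class of all models unless stated otherwise. A grammar with a lexicon **expresses** a set $X$ of sentences if its meanings are, up to equivalence, exactly the members of $X$.

Write $\varphi\equiv_n\psi$ when two sentences agree in all models of size at most $n$. An **$n$-sample** of $X$ is a finite list of sentences, each equivalent to a member of $X$, which meets every $\equiv_n$-class that $X$ meets.

Let $G_4$ be the Lambek grammar with three words $\mathtt0,\mathtt1,\mathtt2$ of category $s/s$ and one word of category $s$. We identify its derivations with words over $\{\mathtt0,\mathtt1,\mathtt2\}$.

**Theorem 3.** *For a non-empty set $X$ of sentences, the following are equivalent.*

1. *Some Lambek grammar with a lexicon expresses $X$.*
2. *The grammar $G_4$ with some lexicon expresses $X$.*
3. *The set $X$ is recursively enumerable up to equivalence, and an $n$-sample $X_n$ can be computed from $n\geq1$ in elementary time.*

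*Proof.* Clearly (2) implies (1). Assume (1), and replace the grammar by a context-free one using [12]. Its meanings can be enumerated. The product automaton for the models of size at most $n$ has an elementary number $b$ of states. Every reachable state is reached at height at most $b$, so the meanings of the derivations of height at most $b$ form an $n$-sample.

Assume (3). Let $\varphi_1,\varphi_2,\dots$ be a computable enumeration of $X$ up to equivalence, and put $X_0=X_1$. Let $\mathrm{tab}_k(\varphi)$ be the binary word listing the truth values of $\varphi$ in all presented models of size at most $k$, in a fixed order by increasing size. Its length $L_k$ is elementary and strictly increasing in $k$, with $L_0=0$.

For a word $w$, let $k(w)$ be the largest $k$ such that $w$ begins with $\mathrm{tab}_k(\psi)$ for some $\psi\in X_k$. Since the $X_k$ are samples, the numbers $k$ with this property form an initial segment. Define $\mu$ as follows.

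- Suppose that $w=\mathrm{tab}_k(\varphi_j)\,\mathtt2^j$, where $1\le j\le k$ and $\varphi_j$ is computed within $k$ steps. Then $\mu(w)=\varphi_j$. Note that $k=k(w)$.
- Otherwise, $\mu(w)$ is the first $\psi\in X_{k(w)}$ such that $w$ begins with $\mathrm{tab}_{k(w)}(\psi)$.

Every $\varphi_j$ is obtained by taking $k$ large, so the range of $\mu$ is $X$ up to equivalence. Condition (C) holds because $k(w)\le|w|$.

We claim that the first $L_n+n$ letters of $w$ determine $\mu(w)$ up to $\equiv_n$. We may assume that $|w|\ge L_n+n$. The first $L_n$ letters determine whether $k(w)\ge n$. If so, they spell $\mathrm{tab}_n(\mu(w))$, under either clause. If not, $w$ is too long for the first clause, and these letters determine both $k(w)$ and the sentence chosen by the second.

For a model of size $n$, take the automaton whose states are the words of length at most $L_n+n$, and whose transitions prefix a letter and truncate. It accepts the states $u$ for which $\mu(u)$ is true in the model. This proves (F), and Theorem 1 gives (2). ∎

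**Corollary 2.** *For every vocabulary, $G_4$ has a lexicon expressing the set of all sentences.*

*Proof.* Suppose first that equality is present. A model of size at most $n$ is described up to isomorphism by a sentence computable in elementary time. This sentence lists the individuals and states the tables. In the higher-order case, the elements of each plain type are named, inductively, by their own tables. The disjunctions of these descriptions form an $n$-sample.

Without equality, replace equality in these disjunctions by the formula $E_n$ of Section 4.3. In a model $M$ of size at most $n$, this formula defines a congruence, so each modified description holds in $M$ exactly when the original holds in $M/E_n$. Since $M$ and $M/E_n$ satisfy the same equality-free sentences, we again obtain an $n$-sample. ∎

Thus the first-order sentences over a finite vocabulary are generated, up to logical equivalence, by finitely many simply typed combinators. Finite generation up to βη-conversion was studied by Joly [10].

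**Corollary 3.** *Suppose that the vocabulary has equality. A class of models is axiomatised by the meanings of a Lambek grammar if and only if it has a recursively enumerable axiomatisation and its finite members can be recognised in elementary time.*

*Proof.* A model of size $n$ satisfies $X$ exactly when it satisfies an $n$-sample of $X$. This gives necessity.

For sufficiency, take one word $\mathtt a$ of category $s/s$ and one of category $s$. Let $\mu(\mathtt a^k)$ say: if there are at most $k$ individuals, the model is one of the members of the class of that size, and otherwise the axioms enumerated within $k$ steps hold. These sentences axiomatise the class, and (C) holds. In a model of size $n$ their truth value is constant for $k\ge n$, so an automaton counting up to $n$ gives (F). ∎

For example, the class of sets of even or infinite cardinality has such an axiomatisation. This is impossible for the schemes of [9, Proposition 3.6].

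## 6 Textual Entailment

A lexicon induces a relation between finite sets of derivations. For non-empty $\Gamma$, write $\Gamma\vdash\Delta$ when the conjunction of the meanings in $\Gamma$ logically implies the disjunction of those in $\Delta$. Given a text $\Gamma$, the answer to a question $D$ is *yes* if $\Gamma\vdash\{D\}$, *no* if $\Gamma\cup\{D\}\vdash\emptyset$, and *don't know* if neither holds.

For first-order formulas without equality, validity amounts to the existence of a winning strategy for the proponent [2]. The games of [2] treat $\bot$ as an ordinary atom. To read it as falsity, replace every other atomic formula $a$ by $a\vee\bot$ before playing. The resulting formula is true whenever $\bot$ is true, and has its intended value otherwise.

An inferentialist would start from the relation $\vdash$ and ask that it be effectively generated. The next theorem says that every such relation with the usual structural properties comes from a finite lexicon. Unlike Theorem 1, it uses auxiliary symbols, in the manner of Craig and Vaught [3].

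**Theorem 4.** *There is a first-order vocabulary without equality with the following property. Let $\mathcal D$ be recursively enumerable, and let $\vdash$ relate non-empty finite subsets of $\mathcal D$ to finite subsets of $\mathcal D$. Then $\vdash$ is induced by a lexicon if and only if it is recursively enumerable and closed under identity, weakening and cut.*

*Proof.* Necessity follows from the completeness of first-order logic.

For sufficiency, take the language of arithmetic, with an ordinary binary predicate in place of equality, and a unary predicate $\mathrm{Tr}$. Code derivations by numbers as in Section 4.4, and finite sets of numbers by binary expansions. Let $\theta(g,g')$ be a $\Sigma_1$ formula defining $\vdash$ in $\mathbb N$. Let $x\in g$ be the conjunction of $x\le g$ and a formula representing membership in Robinson arithmetic. For each numeral $g$, that theory proves that $x\in g$ holds exactly of the numerals of its members.

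Let $\mathrm{Ax}$ be the conjunction of Robinson's axioms, the equality axioms, and

$$\forall g\,g'\,\big(\theta(g,g')\wedge\forall x(x\in g\Rightarrow\mathrm{Tr}\,x)\Rightarrow\exists x(x\in g'\wedge\mathrm{Tr}\,x)\big).$$

Put $\mu(D)=\mathrm{Ax}\wedge\mathrm{Tr}(\bar d)$, where $\bar d$ is the numeral coding $D$. Condition (C) holds. So does (F), because $\mathrm{Ax}$ has no finite model. Hence $\mu$ is lexical.

Suppose that $\Gamma\vdash\Delta$. Since $\Gamma$ is non-empty, a model of $\mu(\Gamma)$ satisfies $\mathrm{Ax}$. It satisfies the relevant instance of $\theta$ by $\Sigma_1$-completeness, and therefore satisfies a member of $\mu(\Delta)$.

Suppose that $\Gamma\nvdash\Delta$. Following Scott [20], go through $\mathcal D$, adding each derivation to the left or to the right so that the pair remains outside $\vdash$. Cut ensures that one of the two choices works. Let $V$ be the union of the left sides. By identity and weakening, $V$ is disjoint from $\Delta$, and $V$ meets $\Delta'$ whenever $\Gamma'\subseteq V$ and $\Gamma'\vdash\Delta'$. Then $\mathbb N$, with $\mathrm{Tr}$ interpreted by $V$, satisfies all of $\mu(\Gamma)$ and none of $\mu(\Delta)$. ∎

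In the examples below, equality is the only predicate and there are no function symbols. The first two use the grammar with derivations $\mathtt a^k$ from Corollary 3.

### 6.1 First Example

Let $\mu(\mathtt a^k)$ be $\top$ when $k$ is prime, and $\bot$ otherwise. Condition (C) holds. Condition (F) fails, because the primes do not form a regular set. No lexicon exists, whatever types are allowed. By Corollary 1, a lexicon does exist once meaning postulates require infinitely many individuals.

### 6.2 Second Example

Let $\mu(\mathtt a^k)$ say *there are at least $f(k)$ things*, where $f$ is elementary, non-decreasing and unbounded. Put $g(n)=\min\{k:f(k)>n\}$. The phrases $\mathtt a^k$ with $k\ge g(n)$ are all $n$-synonymous. If $k<k'\le g(n)$, prefixing $\mathtt a^{g(n)-k'}$ separates $\mathtt a^k$ from $\mathtt a^{k'}$. There are thus exactly $g(n)+1$ classes.

By Theorem 2, $\mu$ is lexical exactly when $g$ is elementarily bounded. There is a lexicon when $f$ enumerates the primes, or is the integer logarithm. There is none when $f$ is the iterated logarithm $\log^*$.

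If instead $f(k)$ is a tower of $k$ twos, then (F) holds. Condition (C) fails, because any equivalent sentence needs quantifier rank at least $f(k)$ for $k\geq1$. So neither condition of Theorem 1 implies the other.

### 6.3 Third Example

Generation must cope with inputs that are only logically equivalent to meanings of the grammar [21]. Let $H$ be an undecidable, recursively enumerable set of positive integers. Let $X$ contain all finite disjunctions of sentences *there are exactly $i$ things*, together with *there are not exactly $j$ things* for each $j\in H$.

The disjunctions with $i\le n$ form an $n$-sample, so $G_4$ has a lexicon expressing $X$. It expresses *there are not exactly $j$ things* if and only if $j\in H$. For this fixed grammar, entailment is decidable, but it is undecidable whether a given proposition can be said. The corresponding problem up to βη-conversion is decidable [18].

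## 7 Conclusion

Moot and Retoré [14] observe that much less is known about the complexity of semantic analysis than about that of parsing. For finite simply typed lexicons, and up to classical equivalence, we have determined what semantic analysis can compute. Its only constraints are elementary computability and elementary finite-state behaviour on finite models. The same theorem yields the sets of propositions, the theories and the entailment relations available to Lambek grammars.

Our lexicons use high types and a great deal of copying, and we do not propose them as linguistic analyses. They show that a stronger empirical claim for compositionality must come from restrictions on the lexicon itself. Two natural candidates are fixed types for the atomic categories and the soft λ-terms advocated in [14]. We leave their characterisation open, together with the case of intuitionistic equivalence.
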